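# Sharp Error Rates for Multi-task Learning with High-Dimensional Noisy Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $M$ scalar-on-image regressions with $n$ subjects each, whose $p$ wavelet coefficients share $k$ active positions and whose images carry additive noise. Ma and Kundu (2021) bounded the squared error of the noise-corrected group bridge by a quantity of order at least $k^5M\log(p)/n$, which deteriorates as the weakest signal shrinks. We study sub-Gaussian data with well-conditioned image covariances, bounded coefficient norms, and noise that is independent across tasks. For known noise covariance, $M\le p$ and $n\gtrsim kM^{2/3}\log p$, suitable tuning reduces the bound to $k(M+M^{1/3}\log p)/n$, with no condition on signal strength. A Gaussian example shows that no tuning removes the factor $M^{1/3}$. Lowering the exponent of the penalty does remove it. When the noise covariance is estimated from $n_0$ validation vectors and $\min(n,n_0)\gtrsim k\log(ep/k)+\log M$, this yields the minimax rate over Gaussian models with unknown image covariances. The rate contains a validation term that depends on how similar the tasks are. Finally, if $\min(n,n_0)\gtrsim kM^{1/3}\log p$, a proximal gradient method started at zero reaches the group bridge error bound in logarithmically many steps.

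## 1 Introduction

Imaging studies often produce several related regression problems, one for each visit or experiment. After a wavelet transform these become high-dimensional linear models with a common sparse set of active coefficients. Grouped penalties are meant to exploit this structure. The images are also noisy, and the usual correction for noise makes the loss non-convex.

For a single regression the effect of covariate noise is well understood. Loh and Wainwright (2012) analyzed the corrected Lasso and its computation. Belloni, Rosenbaum and Tsybakov (2017) gave a conic estimator and a nearly matching minimax lower bound, with constants that depend on the noise variances. Loh and Wainwright (2015) controlled all stationary points for many non-convex penalties. Their assumptions exclude bridge penalties, whose slope at zero is infinite. Extensions to matrix parameters, such as Wu et al. (2020) and Li and Wu (2024), concern low-rank structure.

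Without covariate noise, the group lasso has squared error of order $k(M+\log p)/n$, and this is essentially optimal (Lounici et al., 2011). The cost of finding the support is paid once rather than $M$ times. For the group bridge of Huang et al. (2009), Hu et al. (2017) proved recovery bounds for noiseless linear systems and, under an additional condition, linear convergence to local minima. Hu, Hu and Yang (2025) showed that thresholding with a decreasing penalty approximates a sparse solution under a restricted isometry condition, for scalar bridge penalties among others.

Ma and Kundu (2021) combined noise correction with grouped penalties, and theirs are the best bounds we know for this problem. Their main theorem concerns the group bridge. It needs $n\gtrsim k^3M\log p$ and gives a squared error bound of order at least $k^5M\log(p)/n$. Their bounds for convex penalties are of order at least $kM\log(p)/n$, which separate corrected Lassos already achieve. They left computational guarantees for the group bridge open.

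This article makes three contributions. In this summary the noise levels and coefficient norms are fixed, $M\le p$, and conditions (C1)–(C3) of Section 3 hold. In particular the noise, though not necessarily the images, is independent across tasks.

First, for known noise covariance and $n\gtrsim kM^{2/3}\log p$, we show that the same estimator, suitably tuned, has squared error of order at most
$$\frac{k(M+M^{1/3}\log p)}{n}.$$
We also prove that the factor $M^{1/3}$ is unavoidable. In a Gaussian model with $k(\log p)^2\le n\le\sqrt p$ and large $M\le(\log p)^{3/2}$, a single coefficient matrix forces it for all tuning parameters at once.

Second, we determine the minimax rate when the noise covariance is estimated from $n_0$ validation vectors. Let $L=\log(ep/k)$, and let the squared operator norm of the coefficient matrix be at most of order $M/r$, for an integer $1\le r\le\min(M,k/2)$. For Gaussian models with unknown image covariances, large $p/k$ and $\min(n,n_0)\gtrsim kL+\log M$, the rate is
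$$\frac{k(M+L)}{n}+\frac{kM}{n_0}\Big(1+\frac Lr\Big).$$
It is attained by lowering the exponent of the bridge penalty. The full statement is also sharp in the noise levels and the coefficient norms.

Third, we show that a proximal gradient method reaches these error bounds from the zero matrix, for any bounded condition number. For the usual group bridge it needs $\min(n,n_0)\gtrsim kM^{1/3}\log p$.

Section 2 describes the model and the penalties. Section 3 introduces measurement error and states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials at the end.

## 2 Multi-task model and grouped penalties

Let $x_{mi}\in\mathbb R^p$ hold the wavelet coefficients of the true image of subject $i$ in task $m$. We take the discretized model of Ma and Kundu (2021) as exact, so there is no wavelet truncation remainder:
$$y_{mi}=x_{mi}^T\eta^0_m+\epsilon_{mi},\qquad i\le n,\quad m\le M. \tag{1}$$
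A matrix $\eta\in\mathbb R^{p\times M}$ has columns $\eta_m$ and rows $\eta_{(j)}$, and $\eta_J$ is its restriction to the rows in $J$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise norms and $\|\cdot\|_{\rm op}$ is the operator norm. Let $S$ be the set of nonzero rows of $\eta^0$.

We consider the subadditive penalties
$$\rho(\eta)=\sum_{j=1}^p\|\eta_{(j)}\|_1^q,\qquad 0\le q\le\tfrac12,$$
with the convention $0^0=0$. The choice $q=1/2$ is the group bridge used by Ma and Kundu, and $q=0$ counts nonzero rows. Put
$$\theta=\frac q{2-q},\qquad s=\frac2{1-\theta},$$
so that $\theta=1/3$ and $s=3$ when $q=1/2$. We write the penalty level as $\lambda=h^{2-q}$, where $h>0$ is on the scale of the coefficients, and we set
$$B=\sqrt{kM^\theta}\,h .$$

The following lemma shows that the $\ell_s$ norm is the natural way to measure a row of noise. Part (i) is a grouped form of the null-consistency idea of Zhang and Zhang (2012).

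**Lemma 2.1.** *Let $a,\xi\in\mathbb R^M$, and let $\Delta\in\mathbb R^{p\times M}$ have at most $k$ nonzero rows. Then*

*(i) $h|\langle\xi,a\rangle|\le\|\xi\|_s(\|a\|_2^2+\lambda\|a\|_1^q)$;*

*(ii) $\|\xi\|_2\le M^{\theta/2}\|\xi\|_s$;*

*(iii) $\lambda\rho(\Delta)\le B^{2-q}\|\Delta\|_2^q$.*

## 3 Multi-task learning under measurement error

We observe $w_{mi}=x_{mi}+u_{mi}$ in place of $x_{mi}$. The covariance $\Sigma_u$ of the noise is estimated from validation vectors by $\hat\Sigma_u=n_0^{-1}\sum_{i\le n_0}u_{0i}u_{0i}^T$. We write $n_0=\infty$ for the case $\hat\Sigma_u=\Sigma_u$. Let $W_m$ have rows $w_{mi}^T$, and define
$$\hat\Gamma_m=\frac{W_m^TW_m}n-\hat\Sigma_u,\qquad \hat\gamma_m=\frac{W_m^Ty_m}n,\qquad \mathcal L(\eta)=\sum_{m=1}^M\Big\{\frac12\eta_m^T\hat\Gamma_m\eta_m-\langle\hat\gamma_m,\eta_m\rangle\Big\}.$$
The corrected criterion is
$$\min_{\rho(\eta)\le R}F(\eta),\qquad F(\eta)=\mathcal L(\eta)+\lambda\rho(\eta). \tag{2}$$

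A vector $X$ is called $\tau$-sub-Gaussian if $Ee^{\langle t,X\rangle}\le e^{\tau\|t\|_2^2/2}$ for all $t$. Fix $\delta\in(0,0.1]$ and write $\sigma^2=1+\sigma_u^2$. Positive constants $c,C,C_1,C_2,C_3$ depend only on the number $\kappa\ge1$ below, and $c,C$ may change from line to line. We assume the following.

*(C1)* For each $m$, the $x_{mi}$ are i.i.d. and $\kappa$-sub-Gaussian, with covariance $\Sigma_m\succeq\kappa^{-1}I$. Images from different tasks may be arbitrarily dependent.

*(C2)* The $u_{mi}$, $u_{0i}$ and $\epsilon_{mi}$ are mutually independent and independent of the images. The noise vectors are $\sigma_u^2$-sub-Gaussian with covariance $\Sigma_u$, and the $\epsilon_{mi}$ are $\sigma_\epsilon^2$-sub-Gaussian.

*(C3)* We have $|S|\le k$ with $1\le k\le p$, $\max_m\|\eta_m^0\|_2\le b$, and $\|\eta^0\|_{\rm op}^2\le Mb^2/r$ for some $r\in[1,M]$.

*(C4)* For an integer $K\ge k$ and a sufficiently large $C_1$,
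$$\min(n,n_0)\ge C_1\sigma^4\{K\log(e+p/K)+\log(M/\delta)\}.$$

The operator norm bound in (C3) always holds with $r=1$. Larger $r$ means that the tasks spread over more directions. Define
$$v^2=\sigma^2(\sigma_\epsilon^2+\sigma_u^2b^2),\qquad v_0^2=\sigma_u^4b^2,\qquad L=\log(ep/k),\qquad \ell=L+\log(1/\delta),$$
and
$$\mathcal E_q^2=kM\Big\{\frac{v^2}{n}\Big(1+\frac{\ell}{M^{1-\theta}}\Big)+\frac{v_0^2}{n_0}\Big(1+\frac{\ell}{r^{1-\theta}}\Big)\Big\},\qquad h_*=\frac{\mathcal E_q}{\sqrt{kM^\theta}}. \tag{3}$$

Let $\Xi$ be the matrix with columns $\hat\gamma_m-\hat\Gamma_m\eta_m^0$. Ma and Kundu control $\Xi$ entry by entry. We control whole rows, which is what produces a gain from pooling.

**Lemma 3.1** (row deviation). *Under (C1)–(C4), with probability at least $1-2\delta$,*
$$\max_{|J|\le k}\sum_{j\in J}\|\Xi_{(j)}\|_s^2\le Ckh_*^2 .$$

### 3.1 Error bounds under noisy images

We also need restricted eigenvalue bounds, in the form introduced by Loh and Wainwright (2012). Put $\alpha=1/(2\kappa)$, $\beta=2\kappa$ and $\omega=\alpha/\beta$.

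**Lemma 3.2** (restricted eigenvalues). *Under (C1), (C2) and (C4), with probability at least $1-\delta$ the following hold for every $m$. All principal submatrices of $\hat\Gamma_m$ of order at most $2K$ have spectrum in $[\alpha,\beta]$, and*
$$a^T\hat\Gamma_ma\ge\alpha(\|a\|_2^2-\|a\|_1^2/K)\qquad\text{for all }a\in\mathbb R^p.$$
*The requirement $K\ge k$ is not needed here.*

**Theorem 3.1** (statistical error under group bridge). *Assume (C1)–(C4) and fix $q\in[0,1/2]$. With probability at least $1-3\delta$, the following holds whenever*
$$h\ge C_2h_*,\qquad \rho(\eta^0)\le R\le Kh^q/8.$$
*Every feasible $\hat\eta$ with $F(\hat\eta)\le F(\eta^0)$, and in particular every global optimum of (2), satisfies*
$$\|\hat\eta-\eta^0\|_2\le CB,\qquad \|\hat\eta-\eta^0\|_1\le C\sqrt{kM}\,B. \tag{4}$$
*For $h=C_2h_*$ this gives $\|\hat\eta-\eta^0\|_2^2\le C\mathcal E_q^2$. If also $q=1/2$ and $\Sigma_u$ is known, then*
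$$\|\hat\eta-\eta^0\|_2^2\le Cv^2\,\frac{k(M+M^{1/3}\ell)}{n}. \tag{5}$$

**Remark 3.1.** Suppose $|S|=k$, and let $l=\min_{j\in S}\|\eta^0_{(j)}\|_1^{1/2}$. At its smallest permitted penalty level, Theorem 3.1 of Ma and Kundu (2021) gives a squared error bound of order
$$(R/l)^4\,\phi^2\,\frac{kM\log p}{n}.$$
Here $\phi\gtrsim v$ involves the $\ell_1$ norms of the $\eta_m^0$, and $R/l\ge k$. With the usual restricted eigenvalue tolerance of order $\log(p)/n$, their theorem needs $n\gtrsim(R/l)^2kM\log p$. The bound (5) contains neither $R$ nor $l$, uses $\ell_2$ norms, and replaces $M\log p$ by $M+M^{1/3}\ell$.

**Remark 3.2.** Hölder's inequality gives $\rho(\eta^0)\le k^{1-q/2}(Mb)^q$. Fix positive $\sigma_u,\sigma_\epsilon,b$, and take $\delta=1/p$, $M\le p$ and $n_0\ge n$. We may choose $K\asymp n/\log p$, and $h_*^2\gtrsim\log(p)/n$. The interval for $R$ is therefore nonempty once $n\gtrsim kM^{2\theta}\log p$. For $q=1/2$ this reads $n\gtrsim kM^{2/3}\log p$.

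**Remark 3.3.** Suppose that (C2) holds only within each task, with arbitrary dependence between tasks. Then Lemma 3.1, Theorem 3.1 and Theorem 3.3 below remain true with $1+\ell/M^{1-\theta}$ replaced by $\ell$ in (3). The bound (5) becomes $Cv^2kM\ell/n$, so the factor $(R/l)^4$ is still removed.

When $M$ is bounded or $M\ge(\log p)^{3/2}$, we have $M+M^{1/3}\log p\asymp M+\log p$. For $k\le\sqrt p$ this is the order of the minimax lower bound in Theorem 3.4. Between these regimes (5) is larger, and the next result shows that the estimator itself is responsible.

**Theorem 3.2** (sharpness under group bridge). *Let $q=1/2$. Let $x_{mi},u_{mi}\sim N(0,I_p)$ and $\epsilon_{mi}\sim N(0,1)$ be independent, and let $\hat\Sigma_u=I_p$. There are absolute constants $M_0,c,C$ such that the following holds if*
$$M_0\le M\le(\log p)^{3/2},\qquad k(\log p)^2\le n\le\sqrt p.$$
*There is an $\eta^0$ with $k$ nonzero rows and $\max_m\|\eta_m^0\|_2\le1$ such that, with probability at least $1-C/p$, for all $\lambda,R\in[0,\infty)$ simultaneously, every global optimum of (2) satisfies*
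$$\|\hat\eta-\eta^0\|_2^2\ge c\,\frac{kM^{1/3}\log p}{n}.$$

The theorem covers any rule for selecting $(\lambda,R)$, including one that knows $\eta^0$.

To obtain a computable estimator, we drop the constraint in (2) and decrease the penalty gradually. Start from $\eta^{(0)}=0$, put $h_t=\max\{h,(1-\omega/4)^t\sqrt M\,b\}$, and iterate
$$\eta^{(t+1)}\in\arg\min_\eta\Big\{\frac\beta2\big\|\eta-\eta^{(t)}+\beta^{-1}\nabla\mathcal L(\eta^{(t)})\big\|_2^2+h_{t+1}^{2-q}\rho(\eta)\Big\}. \tag{6}$$
Decreasing thresholds are used by Ndaoud (2020), Zhang et al. (2023) and Hu, Hu and Yang (2025). The last of these also isolates the bounded shrinkage property that we use. Allowing a larger support to accommodate an arbitrary condition number goes back to Jain, Tewari and Kar (2014).

**Theorem 3.3** (error of the iterates). *Assume (C1)–(C4) with $K\ge C_3kM^\theta$, and let $h\ge C_2h_*$. With probability at least $1-3\delta$, every iterate of (6) has at most $K$ nonzero rows, and $\eta^{(t)}$ satisfies both bounds in (4) for all*
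$$t\ge16\kappa^2\log(\sqrt M\,b/h).$$

If $R$ is as in Theorem 3.1, these iterates lie within distance $CB$ of every global optimum of (2). We do not claim that they converge to one.

*Optimality with unknown noise covariance.* Let $\mathcal P$ be the class of models in which all $x_{mi},u_{mi},u_{0i},\epsilon_{mi}$ are independent centered Gaussians, each $\Sigma_m$ has spectrum in $[1/4,4]$, $\Sigma_u\preceq\sigma_u^2I$, $\operatorname{Var}(\epsilon_{mi})=\sigma_\epsilon^2$, and (C3) holds. An estimator may use the pairs $(w_{mi},y_{mi})$, the validation vectors and the parameters of the class. It knows $\Sigma_u$ if $n_0=\infty$, but it does not know the $\Sigma_m$. Define
$$\mathcal R=\min\Big\{Mb^2,\ \frac{v^2k(M+L)}n+\frac{v_0^2kM}{n_0}\Big(1+\frac Lr\Big)\Big\}. \tag{7}$$

**Theorem 3.4** (minimax lower bound). *There are absolute constants $c,C$ such that, if $p\ge Ck$, $n_0\ge\sigma^4kL$, and $r$ is an integer with $1\le r\le\min(M,k/2)$, then*
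$$\inf_{\hat\eta}\sup_{P\in\mathcal P}P\big(\|\hat\eta-\eta^0\|_2^2\ge c\mathcal R\big)\ge\frac12.$$

**Corollary 3.1.** *Assume in addition that $\min(n,n_0)\ge C\sigma^4(kL+\log M)$. Then $\mathcal R$ is the minimax rate over $\mathcal P$. If the minimum in (7) is $Mb^2$, the zero estimator attains it. Otherwise take $\kappa=4$, $\delta=k/p$ and $h=C_2h_*$. The squared error is then at most $C\mathcal R$, with probability at least $1-3k/p$, for each of the following estimators:*

*(i) the iterates in Theorem 3.3, for any fixed $q\in[0,1/2]$ with $q\log M\le1$;*

*(ii) any global optimum of (2) with $q=0$ and $R=k$.*

**Remark 3.4.** Ma and Kundu retain their bounds under the condition $n_0>n$. The optimal rate can require more. If $v\asymp v_0$, the validation term in (7) is of no larger order than the preceding term exactly when
$$n_0\gtrsim n\,\frac{1+L/r}{1+L/M}.$$
For $r=1$ this means $n_0\gtrsim n\min(M,L)$. If $r=1$ and $n_0\asymp n$, the minimax rate is that of $M$ separate fits. The reason is that all tasks use the same $\hat\Sigma_u$, so similar tasks inherit the same error and pooling cannot average it out.

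The upper bounds also cover Ma and Kundu's estimator of $\Sigma_u$ from $M$ Gaussian replicates on each of $n^*$ controls. Orthonormal contrasts within subjects put it in our form with $n_0=n^*(M-1)$.

### 3.2 Computational algorithm

The update (6) separates into $p$ row problems of the form
$$\min_{a\in\mathbb R^M}\ \tfrac12\|a-z\|_2^2+\mu\|a\|_1^q. \tag{8}$$
For $q=0$, a solution is $z$ if $\|z\|_2^2>2\mu$, and zero otherwise.

For $q>0$, a nonzero solution with $\ell_1$ norm $N$ is the projection of $z$ onto the $\ell_1$ ball of radius $N$. It is therefore obtained by soft thresholding, and stationarity fixes the threshold at $q\mu N^{q-1}$. If $d$ entries survive, then $N+dq\mu N^{q-1}$ equals the sum of the $d$ largest $|z_m|$. This function of $N$ is strictly convex, so each $d$ gives at most two roots. It suffices to compare at most $2M+1$ candidates, including zero. For $q=1/2$ the equation is a cubic in $\sqrt N$; see Hu et al. (2017) for related formulas.

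Each iteration thus takes polynomially many arithmetic operations and scalar root computations. The roots have closed forms for $q=1/2$, and none are needed for $q=0$.

## 4 Discussion

The corrected group bridge benefits from pooling, but its support-search cost is inflated by $M^{1/3}$. The penalty charges more for a weak signal spread over all tasks than for noise of the same energy concentrated in one task. A smaller exponent removes the imbalance. A shared estimate of the noise covariance imposes a separate cost, which no estimator can avoid over $\mathcal P$.

Several questions remain. Our tuning uses the parameters in (C1)–(C3), and we have not studied adaptation to them. Theorem 3.2 concerns $q=1/2$ and known $\Sigma_u$, so it does not show that the validation term in (3) is sharp for fixed $q>0$. Theorem 3.3 guarantees statistical accuracy, not exact global optimization. The article is theoretical and does not assess the constants numerically.

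## Supplementary Materials

We use Bernstein's inequality, net arguments and the norm bound for random sign matrices in their standard forms (Vershynin, 2018, Chapters 2 and 4). The sub-exponential and sub-Gaussian norms are written $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$.

### S1 Proofs of Lemmas 2.1 and 3.2

*Proof of Lemma 2.1.* The exponent conjugate to $s$ is $2-q$, and $1/(2-q)=(1+\theta)/2$. By interpolation,
$$h\|a\|_{2-q}\le h\|a\|_1^\theta\|a\|_2^{1-\theta}=(\|a\|_2^2)^{(1-\theta)/2}(\lambda\|a\|_1^q)^{(1+\theta)/2}\le\|a\|_2^2+\lambda\|a\|_1^q .$$
Hölder's inequality gives (i). It also gives (ii), since $1/2-1/s=\theta/2$. For (iii), use $\rho(\Delta)\le M^{q/2}k^{1-q/2}\|\Delta\|_2^q$ and $B^{2-q}=\lambda M^{q/2}k^{1-q/2}$. ∎

*Proof of Lemma 3.2.* For a unit vector $a$, the variables $(a^Tw_{mi})^2$ and $(a^Tu_{0i})^2$ have $\psi_1$ norm at most $C\sigma^2$. Bernstein's inequality gives
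$$P\{|a^T(\hat\Gamma_m-\Sigma_m)a|>1/(8\kappa)\}\le4e^{-c\min(n,n_0)/\sigma^4}.$$
Take a $1/4$-net of the sphere on each support of size $\min(2K,p)$. These nets have at most $\exp\{CK\log(e+p/K)\}$ points in total. By (C4), with probability at least $1-\delta$, every principal submatrix of every $\hat\Gamma_m-\Sigma_m$ of order at most $2K$ has operator norm at most $1/(4\kappa)$. Since $\kappa^{-1}I\preceq\Sigma_m\preceq\kappa I$, the first claim follows.

For general $a$, sort its coordinates by magnitude and split them into blocks $a^1,a^2,\dots$ of size $K$. Then $\sum_i\|a^i\|_2\le\|a\|_2+\|a\|_1/\sqrt K$. Applying the submatrix bound to each pair of blocks gives
$$|a^T(\hat\Gamma_m-\Sigma_m)a|\le\frac1{2\kappa}\big(\|a\|_2^2+\|a\|_1^2/K\big).$$
This proves the second claim. ∎

### S2 Proofs of Lemma 3.1 and Remark 3.3

We use Talagrand's comparison theorem as stated by Liaw et al. (2017, Theorem 4.1). Let $T\subset\mathbb R^d$ be bounded, and suppose $\|Z_t-Z_{t'}\|_{\psi_2}\le D\|t-t'\|_2$ on $T$. Let $g$ be standard Gaussian. Then for $u\ge0$, with probability at least $1-e^{-u^2}$,
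$$\sup_{t,t'\in T}|Z_t-Z_{t'}|\le CD\Big\{E\sup_{t\in T}\langle g,t\rangle+u\operatorname{diam}(T)\Big\}.$$

**Lemma S1.** *(a) Let $X$ be an average of $N$ independent centered vectors whose marginals in unit directions have $\psi_1$ norm at most $CD$. Then, for all $t$,*
$$E\big[e^{\langle t,X\rangle}1\{\|X\|_2\le D\}\big]\le e^{CD^2\|t\|_2^2/N}.$$

*(b) Suppose a vector $X$ and an event $G$ satisfy $E[e^{\langle t,X\rangle}1_G]\le e^{D^2\|t\|_2^2}$ for all $t$. Let $A$ have $M$ rows, each of Euclidean norm at most $a$. Then, for $s\in[2,3]$ and $\ell\ge1$,*
$$\big(E\|AX\|_s^\ell1_G\big)^{1/\ell}\le CD\big(M^{1/s}a+\sqrt\ell\,\|A\|_{2\to s}\big).$$

*Proof.* (a) For $\|t\|_2\le cN/D$ this is the usual sub-exponential bound on the moment generating function. For larger $t$, the integrand is at most $e^{D\|t\|_2}\le e^{D^2\|t\|_2^2/(cN)}$.

(b) Chernoff's bound gives $\|\langle t,X\rangle1_G\|_{\psi_2}\le CD\|t\|_2$. Apply the comparison theorem to $Z_t=\langle t,X\rangle1_G$, with $T$ the image under $A^T$ of the unit ball dual to $\ell_s$. This set contains zero and has diameter $2\|A\|_{2\to s}$. Its Gaussian width is $E\|Ag\|_s\le2M^{1/s}a$. Integrating the tail bound gives the claim. ∎

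*Proof of Lemma 3.1.* Put $e_{mi}=\epsilon_{mi}-u_{mi}^T\eta_m^0$. This variable is $\sigma_e^2$-sub-Gaussian with $\sigma_e^2=\sigma_\epsilon^2+\sigma_u^2b^2$, and $E[u_{mi}e_{mi}]=-\Sigma_u\eta_m^0$. Hence
$$\Xi_{(j)}=\xi_j'+\xi_j''+(\eta^0_S)^Tz_j,$$
where
$$\xi'_{jm}=\frac1n\sum_ix_{mij}e_{mi},\qquad \xi''_{jm}=\frac1n\sum_i\big(u_{mij}e_{mi}-E[u_{mij}e_{mi}]\big),\qquad z_j=(\hat\Sigma_u-\Sigma_u)_{S,j}.$$
Let $G$ be the event that, for all $j$ and $m$,
$$\frac1n\sum_ix_{mij}^2\le2\kappa,\qquad|\xi''_{jm}|\le\sigma_u\sigma_e,\qquad\|z_j\|_2\le\sigma_u^2.$$
Bernstein's inequality, with a net for the last condition, gives
$$P(G^c)\le4pMe^{-cn}+2p\,5^ke^{-cn_0}\le\delta.$$
The last step uses (C4) and $K\log(e+p/K)\ge\max(k,\log p)$.

Conditioning on all images gives $E[e^{\langle t,\xi_j'\rangle}1_G]\le e^{\kappa\sigma_e^2\|t\|_2^2/n}$. The coordinates of $\xi_j''$ are independent, so Lemma S1(a), applied to each coordinate, gives
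$$E[e^{\langle t,\xi_j''\rangle}1_G]\le e^{C\sigma_u^2\sigma_e^2\|t\|_2^2/n}.$$
By Lemma S1(b) with $A=I$,
$$\big(E\|\xi_j'+\xi_j''\|_s^\ell1_G\big)^{1/\ell}\le\frac{Cv}{\sqrt n}\big(M^{1/s}+\sqrt\ell\big). \tag{9}$$

Lemma S1(a) also applies to $z_j$, with $D=\sigma_u^2$ and $N=n_0$. For $A=(\eta_S^0)^T$, interpolation between $\ell_2$ and $\ell_\infty$ gives
$$\|A\|_{2\to s}\le\big(b\sqrt{M/r}\big)^{2/s}b^{1-2/s}=b(M/r)^{1/s}.$$
Therefore
$$\big(E\|(\eta_S^0)^Tz_j\|_s^\ell1_G\big)^{1/\ell}\le\frac{Cv_0}{\sqrt{n_0}}\big(M^{1/s}+\sqrt\ell\,(M/r)^{1/s}\big).$$
Since $2/s=1-\theta$, the two bounds give $E\|\Xi_{(j)}\|_s^\ell1_G\le(Ch_*)^\ell$.

By Markov's inequality, $\sum_j\|\Xi_{(j)}\|_s^\ell\le p(Ch_*)^\ell/\delta$ with probability at least $1-2\delta$. As $\ell\ge3$, the power mean inequality then gives, for $|J|=k$,
$$\frac1k\sum_{j\in J}\|\Xi_{(j)}\|_s^2\le\Big(\frac p{k\delta}\Big)^{2/\ell}(Ch_*)^2\le e^2(Ch_*)^2. \qquad∎$$

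*Proof of Remark 3.3.* Independence between tasks was used only in (9). Without it, the same argument for one coordinate still bounds the $L^\ell$ norm of $(\xi'_{jm}+\xi''_{jm})1_G$ by $Cv\sqrt{\ell/n}$. Since $\ell\ge s$, Minkowski's inequality bounds the left side of (9) by $CvM^{1/s}\sqrt{\ell/n}$. Theorems 3.1 and 3.3 use randomness only through Lemmas 3.1 and 3.2. ∎

### S3 Proof of Theorem 3.1

Work on the events of Lemmas 3.1 and 3.2. Let $J_*$ index the $k$ rows of $\Xi$ with largest $\ell_s$ norm. Treating the largest noise terms separately is the usual way to obtain $\log(ep/k)$ in place of $\log p$; see Bellec, Lecué and Tsybakov (2018).

Put $\varepsilon=\omega/4$, so that $\varepsilon\le\alpha/8\le1/16$. For $C_2$ large enough, Lemmas 2.1 and 3.1 give
$$\|\Xi_J\|_2\le\varepsilon B\quad(|J|\le k),\qquad |\langle\Xi_{(j)},a\rangle|\le\varepsilon(\|a\|_2^2+\lambda\|a\|_1^q)\quad(j\notin J_*). \tag{10}$$

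Let $\Delta=\hat\eta-\eta^0$ and $Q=\sum_m\Delta_m^T\hat\Gamma_m\Delta_m$. The inequality $F(\hat\eta)\le F(\eta^0)$ and subadditivity give
$$\tfrac12Q\le\langle\Xi,\Delta\rangle+2\lambda\rho(\Delta_S)-\lambda\rho(\Delta). \tag{11}$$

We next bound the negative curvature. Since $\rho(\Delta)\le2R$, at most $2R/h^q$ rows of $\Delta$ have Euclidean norm above $h$. The Euclidean norms of the other rows sum to at most $h^{1-q}\rho(\Delta)$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\sum_m\|\Delta_m\|_1^2\le\Big(\sum_j\|\Delta_{(j)}\|_2\Big)^2\le\frac{4R}{h^q}\big\{\|\Delta\|_2^2+\lambda\rho(\Delta)\big\}.$$
Now $4R/h^q\le K/2$, so Lemma 3.2 gives
$$Q\ge\frac\alpha2\big\{\|\Delta\|_2^2-\lambda\rho(\Delta)\big\}.$$
By (10),
$$\langle\Xi,\Delta\rangle\le\varepsilon B\|\Delta\|_2+\varepsilon\big\{\|\Delta\|_2^2+\lambda\rho(\Delta)\big\}.$$
Substituting these bounds and Lemma 2.1(iii) into (11) yields
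$$\frac\alpha8\|\Delta\|_2^2+\frac34\lambda\rho(\Delta)\le B\|\Delta\|_2+2B^{2-q}\|\Delta\|_2^q.$$
If $\|\Delta\|_2\ge B$, the right side is at most $3B\|\Delta\|_2$. In all cases, therefore,
$$\|\Delta\|_2\le CB,\qquad\lambda\rho(\Delta)\le CB^2. \tag{12}$$

For the $\ell_1$ bound put $T=\sqrt{M/k}\,B$, so that $T^{2-q}=M\lambda$. Every $y\ge0$ satisfies $y\le T^{1-q}y^q+y^2/T$. Taking $y=\|\Delta_{(j)}\|_1$ and summing gives
$$\|\Delta\|_1\le\frac MT\big\{\lambda\rho(\Delta)+\|\Delta\|_2^2\big\}\le C\sqrt{kM}\,B. \tag{13}$$
∎

### S4 Proof of Theorem 3.2

Put $g=\sqrt{\log(p)/n}$. Let every entry in the first $k$ rows of $\eta^0$ equal $a_0=\zeta gM^{-1/3}$, and let the other rows vanish. We will choose a small absolute constant $\zeta\le1$ and then a large $M_0$. Large $M_0$ also makes $p$ large. The constants below do not depend on $\zeta$. Note that
$$\|\eta^0\|_2^2=\zeta^2kM^{1/3}g^2,\qquad\|\eta^0_m\|_2\le1,\qquad\|\eta^0_{(j)}\|_3\le g.$$

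*Step 1: an event that does not depend on the tuning.* Let $K=\lfloor cn/\log p\rfloor$ for a small $c$, and let $\hat\gamma$ be the matrix with columns $\hat\gamma_m$. With probability at least $1-C/p$, the following hold.

- (E1) $\max_j\|\hat\gamma_{(j)}\|_3\le Cg$.
- (E2) $a^T\hat\Gamma_ma\le2\|a\|_2^2$ for all $m$ and all $K$-sparse $a$.
- (E3) Every column of $\hat\gamma$ has at least $K$ entries of magnitude at least $g/2$.

For (E1), the variables $\hat\gamma_{jm}-\eta^0_{jm}$ are averages of centered terms with bounded $\psi_1$ norm, and they are independent over $m$. All are at most $1$ in magnitude, except with probability $2pMe^{-cn}\le1/p$. Apply Lemma S1 with $s=3$ and $\ell=2\log p$, then Markov's inequality and a union bound over $j$. The claim follows because $M^{1/3}\le\sqrt{\log p}$.

Statement (E2) follows from Lemma 3.2 with $\kappa=1$ and $\delta=1/p$.

For (E3), all $\|y_m\|_2^2$ are at least $n/2$, except with probability $Me^{-cn}$. Given such a $y_m$, the $\hat\gamma_{jm}$ with $j>k$ are independent centered Gaussians of variance at least $1/n$. For large $p$, each exceeds $g/2$ in magnitude with probability at least $p^{-1/4}$. There are at least $p/2$ of them and $K\le\sqrt p$, so a binomial tail bound proves (E3).

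*Step 2: each column of a global optimum has at most $n+1$ nonzero entries.* Suppose column $m$ has more. Then there is a nonzero $d$, supported on those entries, with
$$W_md=0,\qquad\sum_{j:\hat\eta_{jm}\ne0}\|\hat\eta_{(j)}\|_1^{-1/2}\operatorname{sign}(\hat\eta_{jm})\,d_j=0.$$
Replace $\hat\eta_m$ by $\hat\eta_m+td$. For small $|t|$ the penalty is concave in $t$, with derivative zero at $t=0$, so it does not increase. The loss is strictly concave in $t$, because $d^T\hat\Gamma_md=-\|d\|_2^2$. It therefore decreases for one sign of $t$, which contradicts optimality.

*Step 3: a competitor that fits noise.* Work on the event of Step 1. Let $\hat\eta$ be a global optimum for some $(\lambda,R)$, and suppose that
$$\|\hat\eta-\eta^0\|_2\le\|\eta^0\|_2/4.$$
At most $kM/4$ entries in the first $k$ rows of $\hat\eta$ are smaller than $a_0/2$ in magnitude. So at least $k/2$ rows have $\ell_1$ norm at least $Ma_0/4$. With $N=\rho(\hat\eta)/\sqrt g$, it follows that
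$$N\ge\tfrac14\sqrt\zeta\,kM^{1/3}\ge1,\qquad\|\hat\eta\|_2^2\le2\zeta^2kM^{1/3}g^2\le8\zeta^{3/2}Ng^2. \tag{14}$$
The bound $N\ge1$ holds once $M_0$ is large in terms of $\zeta$.

Choose $\lfloor\min(N,MK)\rfloor$ of the entries in (E3), at most $K$ in each column. Let $V_{jm}=(g/4)\operatorname{sign}(\hat\gamma_{jm})$ at those entries, and let $V$ vanish elsewhere. Subadditivity gives $\rho(V)\le\rho(\hat\eta)$. Thus $V$ is feasible and pays no larger penalty. Optimality, (E2) and (E3) give
$$\mathcal L(\hat\eta)\le\mathcal L(V)\le-\min(N,MK)\,g^2/32. \tag{15}$$
On the other hand $\hat\Gamma_m\succeq-I$, so
$$-\mathcal L(\hat\eta)\le\tfrac12\|\hat\eta\|_2^2+\langle\hat\gamma,\hat\eta\rangle. \tag{16}$$

*Step 4: contradiction.* Suppose first that $N\le MK$. By (E1), interpolation, Hölder's inequality and (14),
$$\langle\hat\gamma,\hat\eta\rangle\le Cg\sum_j\|\hat\eta_{(j)}\|_1^{1/3}\|\hat\eta_{(j)}\|_2^{2/3}\le Cg\,\rho(\hat\eta)^{2/3}\|\hat\eta\|_2^{2/3}\le C\sqrt\zeta\,Ng^2.$$
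Then (16) gives $-\mathcal L(\hat\eta)\le C\sqrt\zeta\,Ng^2$, which contradicts (15) for small $\zeta$.

Suppose next that $N>MK$. Then (15) gives $-\mathcal L(\hat\eta)\ge cM$. Since $n\ge k(\log p)^2$, (14) gives $\|\hat\eta\|_2^2\le2\zeta^2M^{1/3}/\log p$. By (E1) and Step 2,
$$\langle\hat\gamma,\hat\eta\rangle\le Cg\sqrt{M(n+1)}\,\|\hat\eta\|_2\le C\zeta M.$$
Now (16) gives $-\mathcal L(\hat\eta)\le C\zeta M$, again a contradiction for small $\zeta$.

Hence $\|\hat\eta-\eta^0\|_2^2>\zeta^2kM^{1/3}g^2/16$ for every tuning and every global optimum. ∎

### S5 Proof of Theorem 3.3

**Lemma S2.** *Every minimizer $a$ of (8) satisfies*
$$\|a\|_2^2\le\langle z,a\rangle,\qquad\mu\|a\|_1^q\le\|a\|_2^2,\qquad\|a-z\|_2\le2M^{\theta/2}\mu^{1/(2-q)}.$$
*In particular, either $a=0$ or $\|a\|_2\ge\mu^{1/(2-q)}$.*

*Proof.* The first two claims are trivial if $a=0$. Otherwise, differentiating the objective along the ray through $a$ gives
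$$\langle z,a\rangle=\|a\|_2^2+q\mu\|a\|_1^q.$$
This proves the first claim. Comparing the objective at $a$ and at zero then gives $(1-q)\mu\|a\|_1^q\le\|a\|_2^2/2$, which proves the second. Comparing with $z$ gives
$$\tfrac12\|a-z\|_2^2\le\mu\|a-z\|_1^q\le\mu M^{q/2}\|a-z\|_2^q,$$
which proves the third. ∎

Work on the events of Lemmas 3.1 and 3.2, so that (10) holds. Put
$$\Delta^t=\eta^{(t)}-\eta^0,\qquad B_t=\sqrt{kM^\theta}\,h_t,\qquad A=12/\omega,\qquad N=A^2\beta^2kM^\theta.$$
Choose $C_3$ so that $K\ge N+k$. We prove by induction that $\|\Delta^t\|_2\le AB_t$ and that $\eta^{(t)}$ has at most $N$ nonzero rows outside $S$. Both claims hold at $t=0$.

Assume them at time $t$. Let $U$ have columns $U_m=(I-\hat\Gamma_m/\beta)\Delta_m^t$. Row $j$ of $\eta^{(t+1)}$ solves (8) with
$$z=\eta^0_{(j)}+U_{(j)}+\Xi_{(j)}/\beta,\qquad\mu=h_{t+1}^{2-q}/\beta\ge\lambda/\beta.$$
For $j\notin S\cup J_*$, write $a=\eta^{(t+1)}_{(j)}=\Delta^{t+1}_{(j)}$. Lemma S2 and (10) give
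$$\|a\|_2^2\le\|U_{(j)}\|_2\|a\|_2+\frac\varepsilon\beta\big(\|a\|_2^2+\lambda\|a\|_1^q\big)\le\|U_{(j)}\|_2\|a\|_2+2\varepsilon\|a\|_2^2.$$
Thus $\|\Delta^{t+1}_{(j)}\|_2\le\|U_{(j)}\|_2/(1-\omega/2)$. For $j\in S\cup J_*$, Lemma S2 gives
$$\|\Delta^{t+1}_{(j)}\|_2\le\|U_{(j)}\|_2+\|\Xi_{(j)}\|_2/\beta+2M^{\theta/2}h_{t+1}.$$

Let $T$ contain $S$ and the nonzero rows of $\eta^{(t)}$, with $|T|\le2K$. Lemma 3.2 gives $\|U_T\|_2\le(1-\omega)\|\Delta^t\|_2$. Combining the row bounds, with $|S\cup J_*|\le2k$, gives
$$\|\Delta_T^{t+1}\|_2\le\frac{1-\omega}{1-\omega/2}\|\Delta^t\|_2+\sqrt2\Big(\frac\varepsilon\beta+2\Big)B_{t+1}\le\Big(1-\frac\omega2\Big)AB_t+3B_{t+1}.$$
Since $B_t\le B_{t+1}/(1-\omega/4)$ and $1-\omega/2\le(1-\omega/4)^2$, we obtain
$$\|\Delta_T^{t+1}\|_2\le AB_{t+1}. \tag{17}$$

Every nonzero row of $\eta^{(t+1)}$ has norm at least $h_{t+1}/\beta$, by Lemma S2. Suppose more than $N$ such rows lie outside $S$. Form $T$ from $S$, the nonzero rows of $\eta^{(t)}$, and $\lfloor N\rfloor+1$ of these rows. Then $|T|\le k+2N+1\le2K$, while
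$$\|\Delta_T^{t+1}\|_2^2>Nh_{t+1}^2/\beta^2=A^2B_{t+1}^2.$$
This contradicts (17). So there are at most $N$ such rows. Including all of them in $T$ and applying (17) completes the induction.

For $t$ as in the theorem, $h_t=h$, and so $\|\Delta^t\|_2\le AB$. Lemma S2 gives $\lambda\rho(\Delta^t_{S^c})\le\beta\|\Delta^t\|_2^2$, and Lemma 2.1(iii) bounds $\lambda\rho(\Delta^t_S)$. Hence (12) holds, and (13) gives the $\ell_1$ bound. ∎

### S6 Proofs of Theorem 3.4 and Corollary 3.1

*Step 1: a prior.* Let $k'=\lfloor k/2\rfloor$ and $d\in\{r,M\}$. Among the last $p-r$ rows choose $k'$ disjoint blocks, each of size at least $p/k$. Draw $A\in\mathbb R^{p\times d}$ by choosing one row uniformly in each block and filling it with independent random signs. All other entries are zero. With probability at least $1/2$,
$$\|A\|_{\rm op}^2\le C(k'+d). \tag{18}$$
Let $\pi$ be the law of $A$ conditioned on (18).

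Fix a real matrix $A'$, and first consider the unconditioned law. Within one block, different choices of row are at squared distance $2d$. So at most one choice can be within squared distance $d/4$ of $A'$ on that block. For that choice, at most $d/4$ signs may disagree with those of $A'$, which has probability at most $e^{-d/8}$. If $\|A-A'\|_2^2\le k'd/8$, at least half of the blocks must be this close. For $p/k$ large enough, it follows that
$$\pi\{\|A-A'\|_2^2\le k'd/8\}\le2\cdot2^{k'}\big(e^{-d/8}k/p\big)^{k'/2}\le e^{-H},\qquad H=\frac{k'(d+L)}{20}\ge4\log2.$$

*Step 2: reduction to divergence bounds.* We use the distance-based form of Fano's argument (Duchi and Wainwright, 2013). Suppose the data laws $P_A$ satisfy $\mathrm{KL}(P_A\|P_*)\le H/4$ for one fixed law $P_*$. For any estimator $\hat A$, the event $\|\hat A-A\|_2^2\le k'd/8$ has probability at most $e^{-H}$ under $\pi\otimes P_*$. By data processing, its probability under the true joint law is at most
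$$\frac{H/4+\log2}{H}\le\frac12.$$

In each family below, $\eta^0$ is an affine function of $A$ that multiplies distances by at least some factor $\tau$. Projecting $\hat\eta$ onto its range defines an estimator $\hat A$. So for some $A$, the squared error of $\hat\eta$ is at least $\tau^2k'd/8$ with probability at least $1/2$. A family whose claimed bound is zero can be skipped.

Let $E\in\mathbb R^{p\times r}$ consist of the first $r$ coordinate vectors, so $E^TA=0$. Let $\Pi\in\{0,1\}^{r\times M}$ assign the tasks to $r$ classes as evenly as possible, with one nonzero entry per column. Then $\Pi\Pi^T$ is diagonal, with entries in $[M/(2r),2M/r]$. When $d=M$, (18) gives $\|A\|_{\rm op}^2\le Ck'M/r$.

*Step 3: response noise.* Take $d=M$, $\Sigma_m=I$, $\Sigma_u=\sigma_u^2I$ and
$$\eta^0=tA,\qquad t^2=c\min\Big\{\frac{b^2}{k'},\frac{\sigma^2\sigma_\epsilon^2(M+L)}{nM}\Big\}.$$
For small $c$ these models belong to $\mathcal P$. Consider one pair $(w,y)$ with coefficient vector $a$. Its divergence from the product of the laws of $w$ and $y$ is
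$$\frac12\log\Big(1+\frac{\|a\|_2^2}{\sigma^2\sigma_\epsilon^2+\sigma_u^2\|a\|_2^2}\Big)\le\frac{\|a\|_2^2}{2\sigma^2\sigma_\epsilon^2}. \tag{19}$$
The product law depends on $a$ only through $\|a\|_2^2=t^2k'$, so it is the same for all $A$. The total divergence is at most $ck'(M+L)/2\le H/4$. Step 2, with $\tau=t$, gives the lower bound
$$c\min\{Mb^2,\ \sigma^2\sigma_\epsilon^2k(M+L)/n\}. \tag{20}$$

*Step 4: image noise.* Take $d=M$, $\Sigma_u=\sigma_u^2I$ and
$$\eta^0=\frac b4(E\Pi+tA),\qquad t^2=c\min\Big\{\frac1{k'},\frac{\sigma^2\sigma_u^2(M+L)}{nM}\Big\}.$$
Suppose task $m$ is in class $j\le r$, and put $a=tA_m$. Let $e_j$ be the $j$th coordinate vector. Generate the images of this task as
$$x=(I-e_ja^T)g,\qquad g\sim N(0,I).$$
For small $c$ we have $\|a\|_2\le1/2$ and $t\|A\|_{\rm op}\le\sqrt{M/r}$, so these models belong to $\mathcal P$. Since $a_j=0$,
$$y=\frac b4g_j+\epsilon,\qquad w_{-j}=g_{-j}+u_{-j},\qquad w_j-g_j=-a^Tg+u_j.$$

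Reveal $g_j$ to the estimator, which can only make the problem easier. The law of $(g_j,y)$ does not depend on $A$. The pair $(w_{-j},w_j-g_j)$ is independent of it, and has the form in Step 3 with response variance $\sigma_u^2$ in place of $\sigma_\epsilon^2$. By (19), the total divergence from a fixed law is at most
$$\frac{nMt^2k'}{2\sigma^2\sigma_u^2}\le\frac H4.$$
Step 2, with $\tau=bt/4$, gives
$$c\min\{Mb^2,\ \sigma^2\sigma_u^2b^2k(M+L)/n\}. \tag{21}$$

*Step 5: validation noise.* Let $n_0<\infty$. Take $d=r$ and
$$\eta^0=\frac b4(E+tA)\Pi,\qquad t^2=\frac{c\,\sigma_u^4(r+L)}{rn_0}.$$
Put $T=I-tEA^T$ and $D=TT^T-I$, and set
$$\Sigma_m=I+D,\qquad\Sigma_u=\frac{\sigma_u^2}2I-D.$$
By (18) and $n_0\ge\sigma^4kL$, we have $t^2\|A\|_{\rm op}^2\le Cc\,\sigma_u^4/\sigma^4$. For small $c$ this gives $t\|A\|_{\rm op}\le\min(1/2,\sigma_u^2/12)$. Consequently
$$\|D\|_{\rm op}\le\sigma_u^2/4,\qquad\|D\|_2\le3t\|A\|_2,$$
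and these models belong to $\mathcal P$.

Direct multiplication gives $T^T\eta^0=(b/4)E\Pi$ and $TE=E$. In task $m$, therefore,
$$\operatorname{Cov}(w)=\Big(1+\frac{\sigma_u^2}2\Big)I,\qquad\operatorname{Cov}(w,y)=\frac b4E\Pi_m,\qquad\operatorname{Var}(y)=\frac{b^2}{16}+\sigma_\epsilon^2.$$
None of these depends on $A$, so only the validation vectors carry information. The inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$ gives
$$n_0\,\mathrm{KL}\big(N(0,\Sigma_u)\,\big\|\,N(0,\sigma_u^2I/2)\big)\le\frac{2n_0\|D\|_2^2}{\sigma_u^4}\le18ck'(r+L)\le\frac H4.$$
Step 2, with $\tau^2=b^2t^2M/(32r)$, gives
$$c\,\frac{v_0^2kM}{n_0}\Big(1+\frac Lr\Big). \tag{22}$$
The largest of (20), (21) and (22) is at least a constant multiple of $\mathcal R$. This proves Theorem 3.4. ∎

*Proof of Corollary 3.1.* The zero estimator has squared error at most $Mb^2$. Models in $\mathcal P$ satisfy (C1)–(C3) with $\kappa=4$. For $\delta=k/p$ we have $\ell\le2L$. If $q\log M\le1$, then $r^\theta\le M^\theta\le e$. Hence $\mathcal E_q^2$ is at most a constant times the second argument of the minimum in (7). The sample size assumption gives (C4) with $K$ a sufficiently large multiple of $k$. Theorems 3.3 and 3.1 now give (i) and (ii), and Theorem 3.4 gives the matching lower bound. ∎
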